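\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{microtype}

\allowdisplaybreaks

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Entangled Codewords Improve the High-Rate Error Exponent of Almost Every Qudit Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Above the critical rate, the error exponent of a classical-quantum channel is determined by its single-letter Petz--R\'enyi capacity. We show that this fails for almost every quantum channel with input dimension $a$ and output dimension $d$, whenever $a\ge d\ge2$, and in particular for almost every entanglement-breaking one. For $a\ge3$, the Petz--R\'enyi capacity of almost every such channel is strictly superadditive on two copies, at every order $\alpha\in(0,1)$. For qubit channels, an explicit generic condition implies that regularization increases it at every $\alpha\in(0,1)\setminus\{1/2\}$. Entangled codewords then beat all separable codes at every rate strictly between the critical rate and the Holevo capacity. If any of these channels is followed by an erasure of probability $q\in(0,1)$, no finite number of copies attains the regularized capacity at these orders.
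\end{abstract}

\section{Introduction}
At rates below capacity, the quality of a channel is measured by its error exponent, also called the reliability function. For a classical-quantum (c-q) channel this exponent is known above a critical rate \cite{Dal13,Ren25,LY25}. It is given by the Petz--R\'enyi capacities, which are additive \cite{Hol00} and can be computed by first-order methods \cite{LC26,CTL26}. In particular, Lai and Cheng \cite{LC26} compute them by minimizing a convex trace-power function.

A quantum channel $\cN$ from $\C^a$ to $\C^d$ becomes a c-q channel once the sender fixes finitely many input states $\tau_x$. Optimizing over them gives its Petz--R\'enyi capacity of order $\alpha\in(0,1)$,
\begin{equation}
\label{eq:cap}
C_\alpha(\cN)\triangleq\max_{\{p_x,\tau_x\}}\frac{\alpha}{\alpha-1}\log\Tr\Big[\Big(\sum_xp_x\,\cN(\tau_x)^\alpha\Big)^{\frac1\alpha}\Big].
\end{equation}
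It is nondecreasing in $\alpha$ and tends to the Holevo capacity $\chi(\cN)$ as $\alpha\to1$. Codewords entangled across channel uses lead to the regularization
\[
C_\alpha^\infty(\cN)\triangleq\sup_{n\ge1}\tfrac1nC_\alpha(\cN^{\otimes n}).
\]
We ask whether computing \eqref{eq:cap} still gives the high-rate error exponent.

Known results suggest that it should for simple channels. The Holevo capacity is not always additive \cite{Has09}, but it is additive for entanglement-breaking channels \cite{Sho02} and, by a recent preprint, for all qubit channels \cite{Wu26}. For entanglement-breaking channels, the sandwiched R\'enyi capacities used above capacity are additive as well \cite{WWY14}. We find the opposite behavior below capacity.

\noindent\textbf{Contributions.}
``Almost every'' refers to Lebesgue measure on the convex set of channels of given dimensions. Entanglement-breaking channels have positive measure \cite{ZHSL98}, so our generic statements apply to almost all of them.
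\begin{enumerate}
\item Let $a\ge d\ge2$ and $a\ge3$. Almost every channel satisfies $C_\alpha(\cN\otimes\cN)>2C_\alpha(\cN)$ for all $\alpha\in(0,1)$ (Theorem~\ref{thm:generic}).
\item Consider a qubit channel with positive definite Choi matrix and Bloch map $r\mapsto Tr+b$. If $T$ is invertible and $b$ is neither zero nor an eigenvector of $TT^\top$, then $C^\infty_\alpha>C_\alpha$ for all $\alpha\ne1/2$ (Theorem~\ref{thm:qubit}).
\item For any channel followed by an erasure of probability $q\in(0,1)$, the regularization is attained either by one copy or by no finite number of copies (Theorem~\ref{thm:erasure}). For the channels and orders in 1) and 2), the second case occurs.
\item For the channels in 1) and 2), entangled codewords strictly increase the error exponent between the critical rate and $\chi$. If the channel is also entanglement breaking and is followed by such an erasure, then on an interval of rates ending at capacity no fixed size of entangled blocks is optimal (Theorem~\ref{thm:exponent}).
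\end{enumerate}

The starting point is the convex formulation and the divided-difference calculus used in \cite{LC26}. There the calculus is applied to the outer power $1/\alpha$ in \eqref{eq:cap}, since the inner powers are constants. With a quantum input the inner power varies too, and its derivative does not factorize over tensor products. We show that, as a result, a product of optimal inputs is typically not even a stationary point.

Section~\ref{sec:setup} sets up the optimality conditions, and Section~\ref{sec:moments} derives necessary conditions for additivity. Sections~\ref{sec:generic} and~\ref{sec:qubit} show that they generically fail. Section~\ref{sec:reg} treats the regularization and Section~\ref{sec:exp} the error exponent.

\smallskip
\noindent\textbf{Note}.
The closest earlier result is due to Cheng and Berta \cite{CB26}. They show that the \emph{entanglement-assisted} Petz--R\'enyi information can be superadditive for $\alpha\in[1/2,1)$, already for measurement channels. We study the unassisted quantity. For it, the counterexamples in \cite{Has09,CHLMW08} yield nonadditivity of specially constructed channels at orders near $1$ and near $0$. The need for unboundedly many copies was shown for the quantum and private capacities in \cite{CEM15,ES15}, with a channel that depends on the number of copies. Here one fixed channel serves for all of them.

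\section{Setup and Optimality Conditions}
\label{sec:setup}

Fix $\alpha\in(0,1)$ and let $\beta\triangleq1/\alpha$. For a unit vector $\psi$ we write $\cN(\psi)$ for $\cN(\kb\psi\psi)$. Let $\cM(\cN)$ be the convex hull of the matrices $\cN(\tau)^\alpha$ over all states $\tau$. It is compact, and
\[
C_\alpha(\cN)=\frac{\alpha}{\alpha-1}\log S,\qquad S\triangleq\min_{M\in\cM(\cN)}\Tr[M^\beta].
\]
For $q\in(0,1)$, the channel $\cN$ followed by an erasure is
\[
\cN_q(\tau)\triangleq(1-q)\,\cN(\tau)\oplus q\Tr[\tau]\,\kb ee ,
\]
and we set $\cN_0\triangleq\cN$.

\begin{lemma}[Optimality conditions]
\label{lem:kkt}
Let $\cN$ be any channel.
\begin{enumerate}
\item The minimizer $M$ is unique. Put $X\triangleq M^{\beta-1}/S$ and $Q(\rho)\triangleq\Tr[\rho^\alpha X]$. Then $Q(\rho)\ge1$ for every output $\rho$.
\item One can write $M=\sum_xp_x\cN(\psi_x)^\alpha$ with $p_x>0$, pure inputs $\psi_x$ and pairwise distinct outputs. Each of these outputs has $Q=1$.
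\item $C_\alpha(\cN\otimes\cN')\ge C_\alpha(\cN)+C_\alpha(\cN')$. If equality holds, the minimizer for $\cN\otimes\cN'$ is $M\otimes M'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Tr[M^\beta]$ is strictly convex and monotone on positive semidefinite matrices \cite{Car10}. At the minimizer, its derivative toward $\rho^\alpha$ is $\beta S\,(Q(\rho)-1)$. This proves 1).

By operator concavity of $t^\alpha$, splitting mixed inputs into pure ones can only decrease $M$, so by uniqueness it leaves $M$ unchanged. Now merge inputs with equal outputs. The values $Q(\cN(\psi_x))\ge1$ have average $1$, which proves 2).

Finally, $M\otimes M'\in\cM(\cN\otimes\cN')$, and uniqueness gives 3).
\end{proof}

We call a family $\{p_x,\psi_x\}$ as in 2) an \emph{optimal ensemble}.

\noindent\textbf{Standing assumption.}
Except in Section~\ref{sec:reg}, channels are \emph{non-singular}: the Choi matrix is positive definite and the channel is not constant. This excludes a closed null set, and it is inherited by $\cN_q$ and by tensor powers. All outputs and $X$ are then positive definite. An optimal ensemble has at least two members. Otherwise $X=\rho^{1-\alpha}$ for its only output $\rho$, and every other output would have $Q<1$.

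\section{Analysis: Divided Differences and Moments}
\label{sec:moments}

\subsection{The Derivative as an Average}
Let $\E$ denote expectation over $t\in\R$ with the even, positive probability density
\[
w(t)=\frac{\sin\pi\alpha}{\alpha\,(\cosh2\pi t+\cos\pi\alpha)}.
\]
Its Fourier transform is classical \cite[3.983]{GR07}; see \cite{BP00} for its use in matrix analysis:
\begin{equation}
\label{eq:kappa}
\E\,e^{i\omega t}=\kappa(\omega)\triangleq\frac{\sinh(\alpha\omega/2)}{\alpha\sinh(\omega/2)}.
\end{equation}

\begin{lemma}[Integral representation]
\label{lem:derivative}
Let $\rho,X\succ0$ and $Q(\rho)=\Tr[\rho^\alpha X]$. Then
\[
\D Q[\rho](\Delta)=\alpha\,\E\Tr[Y_t\Delta],\quad Y_t\triangleq\rho^{\frac{\alpha-1}2+it}X\rho^{\frac{\alpha-1}2-it}.
\]
Moreover, $Q$ is strictly concave.
\end{lemma}

\begin{proof}
For eigenvalues $\lambda,\mu$ of $\rho$, the divided difference of $t^\alpha$ is
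\[
\frac{\lambda^\alpha-\mu^\alpha}{\lambda-\mu}=\alpha\,(\lambda\mu)^{\frac{\alpha-1}2}\,\kappa\Big(\log\frac\lambda\mu\Big).
\]
Insert this and \eqref{eq:kappa} into the Daleckii--Krein formula \cite{HP14}. The second derivative of $\rho^\alpha$ in a nonzero Hermitian direction is negative semidefinite by operator concavity. Its trace is negative, because $t^{\alpha-1}$ has negative divided differences. Pairing it with $X\succ0$ gives a negative number.
\end{proof}

For a state $\rho\succ0$ with $Q(\rho)=1$ and any $\Delta\in\C^{d\times d}$, define the function
\[
g[\Delta](t)\triangleq\Tr[(Y_t-I)\Delta].
\]
Let $\rho=\sum_u\lambda_uP_u$ be the spectral decomposition. A \emph{frequency} of $\rho$ is a number $\omega=\log(\lambda_u/\lambda_v)>0$ with $P_uXP_v\ne0$. Thus $\rho$ has no frequency exactly when it commutes with $X$.

\begin{lemma}[Properties of $g$]
\label{lem:g}
The map $g$ is linear and has the following properties.
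\begin{enumerate}
\item $g[\rho]=0$ and $g[\Delta^\dagger]=\overline{g[\Delta]}$.
\item If $\rho'\ne\rho$ is a state with $Q(\rho')=1$, then $\E\,g[\rho']>0$.
\item The range of $g$ contains $e^{\pm i\omega t}$ for each frequency $\omega$.
\item Let $F$ be the space of functions in the range with mean zero. The bilinear form $\E[hh']$ is nondegenerate on $F$. If there are $f$ distinct frequencies, then $\dim_\C F\ge2f-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1) holds because $Y_t$ is Hermitian and $\Tr[Y_t\rho]=1$. Strict concavity gives $Q(\rho')<1+\alpha\,\E\,g[\rho']$, which is 2). For 3), take $\Delta=P_vXP_u$ and its adjoint. The dimension bound in 4) follows from 3). Finally, $F$ is closed under conjugation and $\E[h\bar h]>0$ for $h\ne0$.
\end{proof}

\subsection{A Necessary Condition for Additivity}
The operator $Y_t$ factorizes over tensor products for each $t$, but all factors share the same $t$. This produces moments.

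\begin{lemma}[Vanishing moments]
\label{lem:moments}
Suppose that $C_\alpha(\cN_q^{\otimes n})=nC_\alpha(\cN_q)$ for some $q\in[0,1)$. Let $\psi$ belong to an optimal ensemble of $\cN$, and form $g$ from $\rho=\cN(\psi)$ and the matrix $X$ of $\cN$. Then
\begin{equation}
\label{eq:moments}
\E\prod_{j=1}^ng\big[\cN(\kb{\phi_j}\psi)\big]=0\qquad\forall\,\phi_1,\dots,\phi_n\in\C^a.
\end{equation}
For $n=1$ the hypothesis always holds.
\end{lemma}

\begin{proof}
Since $g[\rho]=0$, we may assume $\phi_j\perp\psi$. Then $\Delta_j\triangleq\cN(\kb{\phi_j}\psi)$ is traceless and $g[\Delta_j]=\Tr[Y_t\Delta_j]$.

First let $q=0$. By Lemma~\ref{lem:kkt}, every output $\rho'$ of $\cN^{\otimes n}$ satisfies $\Tr[\rho'^\alpha X^{\otimes n}]\ge1$. For $\varepsilon\in\C$, take the input proportional to
\[
\psi^{\otimes n}+\varepsilon\,\phi_1\otimes\dots\otimes\phi_n .
\]
Its output is $\rho'=\rho^{\otimes n}+\varepsilon\Delta+\bar\varepsilon\Delta^\dagger+O(|\varepsilon|^2)$, where $\Delta=\bigotimes_j\Delta_j$. Lemma~\ref{lem:derivative}, applied to $\rho^{\otimes n}$ and $X^{\otimes n}$, gives
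\[
\Tr[\rho'^\alpha X^{\otimes n}]=1+2\alpha\operatorname{Re}\Big(\varepsilon\,\E\prod_jg[\Delta_j]\Big)+O(|\varepsilon|^2).
\]
The phase of $\varepsilon$ is arbitrary, so \eqref{eq:moments} follows.

For $q>0$, the minimizer of $\cN_q$ is $(1-q)^\alpha M\oplus q^\alpha$. It has the same optimal ensembles and the value $S_q=(1-q)S+q$. The operator $Y_t$ becomes $(SY_t\oplus1)/S_q$, and $\Delta_j$ becomes $(1-q)\Delta_j\oplus0$. Each factor in \eqref{eq:moments} is therefore multiplied by $(1-q)S/S_q>0$. Apply the first case to $\cN_q$.
\end{proof}

\section{Generic Two-Copy Superadditivity}
\label{sec:generic}

We have no formula for the optimal ensemble. We therefore treat $\alpha$ and $X$ as unknowns and show that \eqref{eq:moments} for $n=1,2$ imposes more conditions than there are unknowns.

All sets in this section are definable in the real exponential field. Indeed, real matrix powers are definable, and by \eqref{eq:kappa} the moments are finite sums involving $\kappa$. This structure is o-minimal \cite{Wil96}, and we use the following standard consequences \cite{vdD98}.
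\begin{itemize}
\item If the fibers of a definable surjection $A\to B$ all have dimension at most (respectively, at least) $c$, then $\dim A$ is at most (respectively, at least) $\dim B+c$.
\item A definable set either has nonempty interior, or has lower dimension and a null closure.
\item Definable families of nonempty sets have definable selections. A definable map on a nonempty open set is $C^1$ on some nonempty open subset.
\end{itemize}
Dimensions are real unless stated otherwise. The set of channels has dimension $D\triangleq a^2(d^2-1)$.

\subsection{A Counting Lemma}

\begin{definition}[Configuration]
A \emph{configuration} of size $k$, where $2\le k\le a$, is a tuple $\theta=(\alpha,X,\rho_1,\dots,\rho_k)$. Here $\alpha\in(0,1)$, $X\succ0$, and the $\rho_i\succ0$ are distinct states with $\Tr[\rho_i^\alpha X]=1$. Write $g_i$ for the map $g$ of $\rho_i$.

A channel $\cN$ \emph{realizes} $\theta$ if there are linearly independent unit vectors $\psi_i$ with $\cN(\psi_i)=\rho_i$ such that each pair $(\psi_i,g_i)$ satisfies \eqref{eq:moments} for $n=1,2$.

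Let $r(\theta)$ be the number of pairs $i<j\le k$ with $[\rho_i,X]\ne0$. Increase it by one if $k\ge3$ and $\rho_1$ has at least two frequencies.
\end{definition}

\begin{lemma}[Dimension bound]
\label{lem:count}
Let $\Theta$ be a definable set of configurations of size $k$ on which $r(\theta)\ge r$. The channels that realize some member of $\Theta$ form a set of dimension at most
\[
D+\dim\Theta-k(d^2-1)-2r .
\]
\end{lemma}

\begin{proof}
To a channel and a basis of unit vectors $\psi_1,\dots,\psi_a$, associate the array $\Delta_{ij}=\cN(\kb{\psi_j}{\psi_i})$. Its diagonal entries are Hermitian with trace one, and $\Delta_{ji}=\Delta_{ij}^\dagger$. Arrays with these properties form an affine space of dimension $a^2d^2-a$. We use the diagonal entries and the blocks $\Delta_{ij}\in\C^{d\times d}$ with $i<j$ as coordinates.

Fix $\theta$, and suppose that the first $k$ basis vectors realize it. This fixes $k$ diagonal entries and constrains the blocks as follows.

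\emph{Linear conditions.} For $i\le k<j$ we have $\E\,g_i[\Delta_{ij}]=0$, a nontrivial condition by Lemma~\ref{lem:g}. For $i<j\le k$ we have both $\E\,g_i[\Delta_{ij}]=0$ and $\E\,g_j[\Delta_{ij}]=0$. These two functionals are independent, as evaluation at $\rho_i$ and $\rho_j$ shows. In total there are $k(a-1)$ independent complex conditions.

\emph{Quadratic conditions.} For $i<j\le k$, the map $g_i$ sends the solutions of the two linear conditions onto the mean-zero space $F_i$. Indeed, adding a multiple of $\rho_i$ to $\Delta$ adjusts $\E\,g_j[\Delta]$ without changing $g_i[\Delta]$. If $[\rho_i,X]\ne0$, then $F_i\ne0$, so $\E\,g_i[\Delta_{ij}]^2=0$ removes one more complex dimension.

Now suppose that $k\ge3$ and $\rho_1$ has at least two frequencies, so that $\nu\triangleq\dim_\C F_1\ge3$. The functions $h=g_1[\Delta_{12}]$ and $h'=g_1[\Delta_{13}]$ satisfy
\[
\E\,h^2=\E\,hh'=\E\,h'^2=0 .
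\]
For a fixed $h\ne0$ with $\E\,h^2=0$, the bilinear form has rank $\nu-2\ge1$ on the hyperplane $\E\,hh'=0$. Hence the solutions have complex dimension at most $(\nu-1)+(\nu-2)$. The solutions with $h=0$ obey this bound too. These two blocks therefore lose three complex dimensions instead of two.

Letting $\theta$ vary, the arrays in question have dimension at most
\[
\dim\Theta+a^2d^2-a-k(d^2-1)-2k(a-1)-2r .
\]
An array determines the Gram matrix $\Tr\Delta_{ij}=\langle\psi_i|\psi_j\rangle$. It thus determines the basis up to a unitary, and the array and basis together determine $\cN$. Passing to pairs (channel, basis) therefore adds at most $a^2$ dimensions. For a given channel, we may change the phases of $\psi_1,\dots,\psi_k$ and complete them to a basis arbitrarily. Passing to channels thus removes at least $k+(a-k)(2a-1)$ dimensions. Summing these terms gives the claim.
\end{proof}

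\subsection{Main Result}

\begin{theorem}[Generic superadditivity]
\label{thm:generic}
Let $a\ge d\ge2$ and $a\ge3$. Outside a closed null set, every channel $\cN$ from $\C^a$ to $\C^d$ satisfies
\[
C_\alpha(\cN_q\otimes\cN_q)>2\,C_\alpha(\cN_q)
\]
for all $\alpha\in(0,1)$ and all $q\in[0,1)$.
\end{theorem}

\begin{proof}
Suppose that equality holds for some $\alpha$ and $q$, and fix an optimal ensemble of $\cN$. By Lemma~\ref{lem:moments}, any $k\ge2$ linearly independent members realize a configuration. We show that $\cN$ lies in one of finitely many definable sets of dimension less than $D$. We use repeatedly that a level set of the strictly concave function $Q$ has codimension at least one in any convex set of positive dimension.

\textbf{(i) Two outputs with a common block structure.}
Suppose that $\C^d$ splits into $J\ge2$ orthogonal blocks, that $X$ is scalar on each block, and that two outputs $\rho_1,\rho_2$ of the ensemble are block diagonal. For block sizes $d_1,\dots,d_J$, the splittings have dimension
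\[
c=d^2-\sum_jd_j^2\ge J(J-1)\ge J .
\]
Counting $\alpha$, the splitting, $X$ and the two states gives
\[
\dim\Theta\le1+c+J+2(d^2-c-2).
\]
By Lemma~\ref{lem:count} with $k=2$ and $r=0$, these channels have dimension at most $D+J-1-c<D$.

\textbf{(ii) $X$ is scalar.}
Then $M$ is scalar. If the ensemble has two members, the relation $p_1\rho_1^\alpha+p_2\rho_2^\alpha=M$ makes their outputs commute, and (i) applies. Otherwise $\Tr[\cN(\psi)^\alpha]$ has three minimizers $\psi_1,\psi_2,\psi_3$ with distinct outputs $\rho_i$.

Suppose that this happens, for some $\alpha$, on an open set of channels. On a smaller open set, choose $\alpha$ and the $\psi_i$ as $C^1$ functions of $\cN$. The three values $v_i=\Tr[\cN(\psi_i)^\alpha]$ coincide and are stationary in $\psi_i$. Choose $(b_1,b_2,b_3)\ne0$ with $\sum_ib_i=\sum_ib_i\,\partial_\alpha v_i=0$. Differentiating in a direction $\delta\cN$ gives
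\[
\sum_{i=1}^3b_i\Tr\big[\rho_i^{\alpha-1}\,\delta\cN(\psi_i)\big]=0 .
\]
Three distinct pure states are never collinear, so their projectors are linearly independent. The $\delta\cN(\psi_i)$ are therefore arbitrary traceless Hermitian matrices. Hence some $\rho_i$ equals $I/d$. This is impossible, because $I/d$ is the unique maximizer of $\Tr[\rho^\alpha]$.

Outside cases (i) and (ii), $X$ is not scalar and at most one output of the ensemble commutes with $X$.

\textbf{(iii) The ensemble spans a proper subspace $V$.}
Let $k=\dim_\C V<a$. The triples $(\alpha,V,\cN|_V)$ have dimension
\[
1+2k(a-k)+k^2(d^2-1).
\]
Fix one triple. All channels of this case with that triple have capacity $C_\alpha(\cN|_V)$, so an ensemble in $V$ that is optimal for one of them is optimal for all. Select from such an ensemble a basis $\psi_1,\dots,\psi_k$ of $V$ with $[\rho_1,X]\ne0$. Let $\{\phi_j\}$ be a basis of $V^\perp$.

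The extensions of $\cN|_V$ have dimension $D-k^2(d^2-1)$. Among their independent coordinates are the $k(a-k)$ traceless blocks $\cN(\kb{\phi_j}{\psi_i})$. Since $g_i[\rho_i]=0$, restricting $g_i$ to traceless matrices does not change its range. So \eqref{eq:moments} imposes a nontrivial linear condition on each block, and a further nontrivial quadratic condition on $\cN(\kb{\phi_1}{\psi_1})$. This removes $2k(a-k)+2$ real dimensions. The total dimension is at most $D-1$.

\textbf{(iv) The ensemble spans $\C^a$.}
Select a basis from it, ordered so that none of $\rho_1,\dots,\rho_{a-1}$ commutes with $X$. Then $r(\theta)\ge a(a-1)/2$ and
\[
\dim\Theta\le1+d^2+a(d^2-2).
\]
Lemma~\ref{lem:count} gives the bound $D+1+d^2-a^2$, which is less than $D$ if $a>d$.

If $a=d\ge3$, the bound is $D+1$, and we improve it by two. If $\rho_1$ has at least two frequencies, then $r(\theta)$ is larger by one. Otherwise, either $\rho_1$ has a repeated eigenvalue, or $X_{12}X_{13}=0$ in its decreasingly ordered eigenbasis. Each alternative has codimension at least two in the pairs $(\rho_1,X)$. Both are invariant under scaling $X$, so the constraint $Q(\rho_1)=1$ still removes a further dimension. Thus the bound on $\dim\Theta$ drops by two. In both cases we obtain $D-1$.
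\end{proof}

\section{Qubit Channels}
\label{sec:qubit}

The count above is too weak for $a=d=2$. A qubit output has at most one frequency, however, and this lets us use all moments.

\begin{lemma}[One-frequency moment problem]
\label{lem:onefreq}
Let $\alpha\ne1/2$, $\omega>0$, and $h(t)=c_0+c_+e^{i\omega t}+c_-e^{-i\omega t}$. If $\E\,h^n=0$ for all $n\ge1$, then $h=0$.
\end{lemma}

\begin{proof}
The claim is clear for constant $h$. Otherwise, since $w$ is even, we may assume $c_+\ne0$. Put $z=e^{i\omega t}$ and $\eta=c_-/c_+$. Let $z_1,z_2$ be the roots of $c_+z^2+c_0z+c_-$, with $|z_1|\ge|z_2|$.

There is a polynomial $P_n$ such that $P_n(u+v)=u^n+v^n$ whenever $uv=\eta$. Hence $z^n+(\eta/z)^n=P_n((h-c_0)/c_+)$. By hypothesis, its mean is $P_n(-c_0/c_+)=z_1^n+z_2^n$. With $y=e^{\omega/2}>1$, equation \eqref{eq:kappa} turns this into
\[
(1+\eta^n)(y^{\alpha n}-y^{-\alpha n})=\alpha\,(y^n-y^{-n})(z_1^n+z_2^n)
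\]
for all $n\ge1$. If $z_1=0$, then $\eta=0$ and only the right side vanishes. So $z_1\ne0$.

The sequences $(\zeta^n)_{n\ge1}$ for distinct $\zeta\ne0$ are linearly independent. The coefficient of $(yz_1)^n$ is an integer on the left, and is $\alpha$ or $2\alpha$ on the right. This forces $\alpha=1/2$, a contradiction.
\end{proof}

\begin{theorem}[Explicit qubit criterion]
\label{thm:qubit}
Let $\cN$ be a qubit channel with positive definite Choi matrix, acting on Bloch vectors as $r\mapsto Tr+b$. Assume that $T$ is invertible and that $b$ is neither zero nor an eigenvector of $TT^\top$. Then
\[
C_\alpha^\infty(\cN_q)>C_\alpha(\cN_q)
\]
for all $\alpha\in(0,1)\setminus\{1/2\}$ and all $q\in[0,1)$. The hypotheses hold for almost every qubit channel.
\end{theorem}

\begin{proof}
Suppose that equality holds. Let $\psi$ belong to an optimal ensemble of $\cN$. By Lemmas~\ref{lem:moments} and~\ref{lem:onefreq},
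\begin{equation}
\label{eq:gzero}
g\big[\cN(\kb\phi\psi)\big]=0\qquad\forall\,\phi\in\C^2 .
\end{equation}
Since $\cN$ is invertible, these arguments of $g$ and their adjoints span three complex dimensions. The range of $g$ thus has dimension at most one, and Lemma~\ref{lem:g} leaves no room for a frequency. So all outputs of the ensemble commute with $X$. Let $r_x$ be their Bloch vectors.

\emph{Case 1: $X$ is scalar.} Then $Q$ strictly decreases with the Bloch radius, so every $r_x$ has the maximal output radius $r_\star>0$. Since $M$ is scalar, $\sum_xp_xr_x=0$. The reflected points $2b-r_x$ are also outputs, and so
\[
r_\star^2\ge\sum_xp_x|2b-r_x|^2=4|b|^2+r_\star^2 .
\]
This gives $b=0$, which is excluded.

\emph{Case 2: $X$ is not scalar.} Let $u$ be its Bloch axis, so that each $r_x\in\R u$. For each member of the ensemble, $Y_t-I=\rho^{\alpha-1}X-I$ is diagonal in the eigenbasis of $X$. It is not scalar, by parts 1) and 2) of Lemma~\ref{lem:g}. By \eqref{eq:gzero}, $\psi$ is therefore an eigenvector of
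\[
\cN^\dagger(u\cdot\vec\sigma)=(u\cdot b)I+(T^\top u)\cdot\vec\sigma ,
\]
where $\vec\sigma$ denotes the Pauli matrices. The ensemble has at least two members, so both eigenvectors occur. Their outputs $b\pm TT^\top u/|T^\top u|$ lie in $\R u$. Hence $b\in\R u$ and $TT^\top u\in\R u$, which is also excluded.

The hypotheses fail only on a proper algebraic subset of the channels.
\end{proof}

\begin{remark}[An entanglement-breaking example]
Measure $\sigma_x$, $\sigma_y$ or $\sigma_z$ with probabilities $\frac14,\frac14,\frac18$, and output the observed eigenstate. With the remaining probability $\frac38$, output the state with Bloch vector $(\frac13,0,\frac13)$. Here $T=\operatorname{diag}(\frac14,\frac14,\frac18)$ and $b=(\frac18,0,\frac18)$, so Theorem~\ref{thm:qubit} applies.
\end{remark}

\begin{remark}[The order $1/2$]
Lemma~\ref{lem:onefreq} is false for $\alpha=1/2$, where all moments of $\cos(\omega(t-i/4))-1$ vanish. This is why Theorem~\ref{thm:qubit} omits that order.
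\end{remark}

\section{The Regularized Capacity}
\label{sec:reg}

The two theorems of this section do not assume non-singularity.

\subsection{Erasure and Unbounded Regularization}

\begin{theorem}[Erasure dichotomy]
\label{thm:erasure}
Let $\cN$ be any channel, let $\alpha,q\in(0,1)$, and put $c_n\triangleq C_\alpha(\cN_q^{\otimes n})$. If $c_{n+m}=c_n+c_m$ for some $n,m\ge1$, then $c_{n+m}=(n+m)c_1$. Consequently, either $C_\alpha^\infty(\cN_q)=c_1$, or $C_\alpha^\infty(\cN_q)>c_n/n$ for every $n$.
\end{theorem}

\begin{proof}
Let $M_k$ be the minimizer for $\cN_q^{\otimes k}$. It is unique, hence invariant under permutations of the $k$ sites. By Lemma~\ref{lem:kkt}, $M_{n+m}=M_n\otimes M_m$.

Say that we \emph{delete} a site when we apply $q^{-\alpha}\langle e|\cdot|e\rangle$ to it. The projector $\kb ee$ on any site commutes with every output. Deleting all but $j$ sites therefore maps $\cN_q^{\otimes k}(\tau)^\alpha$ to $\cN_q^{\otimes j}(\tau')^\alpha$, where $\tau'$ is the marginal of $\tau$ on the remaining sites. So deletion maps $\cM(\cN_q^{\otimes k})$ into $\cM(\cN_q^{\otimes j})$, and deleting every site gives the number $1$.

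Let $A_j$ be obtained from $M_{n+m}$ by deleting all but $j$ sites. By permutation invariance, the choice of sites does not matter. Keeping $i$ of the first $n$ sites and $j$ of the last $m$ gives
\[
A_{i+j}=A_i\otimes A_j,\qquad0\le i\le n,\quad0\le j\le m .
\]
By induction, $A_n=A_1^{\otimes n}$ and $A_m=A_1^{\otimes m}$. Thus $M_{n+m}=A_1^{\otimes(n+m)}$ with $A_1\in\cM(\cN_q)$, and so $c_{n+m}\le(n+m)c_1$. Superadditivity gives the reverse inequality.

Finally, if $c_n/n=C_\alpha^\infty(\cN_q)$, then $c_{2n}=2c_n$, and the first part gives $c_n/n=c_1$.
\end{proof}

\begin{corollary}[No finite number of copies suffices]
\label{cor:never}
Let $q\in(0,1)$. For the channels of Theorem~\ref{thm:generic} and every $\alpha\in(0,1)$,
\[
c_{n+m}>c_n+c_m\qquad\forall\,n,m\ge1 .
\]
For the channels of Theorem~\ref{thm:qubit} and $\alpha\ne1/2$, we have $C^\infty_\alpha(\cN_q)>c_n/n$ for every $n$.
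\end{corollary}

\begin{proof}
In the first case, $c_k\ge c_2+(k-2)c_1>kc_1$ for all $k\ge2$. In the second, $C_\alpha^\infty(\cN_q)>c_1$. Apply Theorem~\ref{thm:erasure}.
\end{proof}

\subsection{A Single-Letter Upper Bound}
For entanglement-breaking channels, regularization gains no more than an increase of the order by $(1-\alpha)^2/(2-\alpha)$. The multiplicativity step below is King's argument \cite{King03}, used with an exponent below one.

\begin{theorem}[Entanglement-breaking channels]
\label{thm:eb}
If $\cN$ is entanglement breaking and $\alpha\in(0,1)$, then $C_\alpha^\infty(\cN)\le C_{1/(2-\alpha)}(\cN)$.
\end{theorem}

\begin{proof}
Let $\gamma=1/(2-\alpha)$, so that $\gamma(1-\alpha)=1-\gamma$. We use the Araki--Lieb--Thirring inequality \cite{Ara90} in the form
\[
\Tr[(KBK^\dagger)^\gamma]\ge\Tr[(K^\dagger K)^\gamma B^\gamma],\qquad B\succeq0 .
\]
Let $M_\gamma$ and $S_\gamma$ be the minimizer and the value at order $\gamma$. Put $\sigma=M_\gamma^{1/\gamma}/S_\gamma$ and $\Omega(\cdot)=\sigma^{\frac{1-\alpha}2}\cN(\cdot)\sigma^{\frac{1-\alpha}2}$. By Lemma~\ref{lem:kkt}, every state $\tau$ satisfies
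\[
\Tr[\Omega(\tau)^\gamma]\ge\Tr[\cN(\tau)^\gamma\sigma^{1-\gamma}]\ge S_\gamma^\gamma .
\]
Now let $\tau$ be a state of $n$ inputs. Writing the first copy of $\cN$ in measure-and-prepare form gives $\Omega^{\otimes n}(\tau)=\sum_jA_j\otimes B_j$. Here $A_j\succeq0$, the sum $\sum_jA_j$ is the image of a state under $\Omega$, and each $B_j$ is the image of a state under $\Omega^{\otimes(n-1)}$. Take $K=[A_1^{1/2}\ A_2^{1/2}\ \cdots]\otimes I$ and $B=\bigoplus_jI\otimes B_j$. Then
\[
\Tr[\Omega^{\otimes n}(\tau)^\gamma]\ge\Tr\Big[\Big(\sum_jA_j\Big)^\gamma\Big]\min_j\Tr[B_j^\gamma].
\]
By induction, the left side is at least $S_\gamma^{\gamma n}$.

Put $\rho=\cN^{\otimes n}(\tau)$ and $\Lambda=(\sigma^{1-\alpha})^{\otimes n}$. H\"older's inequality with $\frac1\gamma=\frac{1-\alpha}2+1+\frac{1-\alpha}2$ gives
\[
S_\gamma^n\le\|\rho^{1/2}\Lambda\rho^{1/2}\|_\gamma\le\Tr[\rho^\alpha\Lambda].
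\]
Averaging and applying H\"older's inequality again, every $M\in\cM(\cN^{\otimes n})$ satisfies $S_\gamma^n\le\Tr[M\Lambda]\le(\Tr[M^\beta])^\alpha$. This is the claim, because $C_\gamma(\cN)=-\frac1{1-\alpha}\log S_\gamma$.
\end{proof}

\section{Error Exponents}
\label{sec:exp}

For a channel $\Phi$ and a rate $R>0$, let $P_n(R)$ be the least average error probability of a code with $n$ channel uses and at least $e^{nR}$ messages. The reliability function is
\[
E(R)\triangleq\limsup_{n\to\infty}-\tfrac1n\log P_n(R).
\]
Define $E^{(\ell)}(R)$ in the same way, with $n$ a multiple of $\ell$ and with codewords that are separable across consecutive blocks of $\ell$ uses. Decoding measurements are unrestricted. Thus $E^{(1)}$ is the exponent of separable codes. Put
\[
e_\ell(s,R)\triangleq s\Big(\tfrac1\ell\,C_{1/(1+s)}(\Phi^{\otimes\ell})-R\Big),\qquad e_\ell(0,R)\triangleq0 .
\]
For a c-q channel with finite input alphabet, it is known that
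\begin{equation}
\label{eq:cq}
\max_{0\le s\le1}e_1(s,R)\le E(R)\le\sup_{s\ge0}e_1(s,R);
\end{equation}
see \cite[Thm.~3]{LY25} and \cite{Dal13,Ren25}.

\begin{lemma}[Block-separable codes]
\label{lem:block}
For non-singular $\Phi$,
\[
\max_{0\le s\le1}e_\ell(s,R)\le E^{(\ell)}(R)\le\max_{s\ge0}e_\ell(s,R).
\]
\end{lemma}

\begin{proof}
Replacing $\Phi$ by $\Phi^{\otimes\ell}$, we may take $\ell=1$. The lower bound is \eqref{eq:cq} applied to an optimal ensemble.

All outputs dominate $\lambda I$ for some $\lambda>0$. Hence $sC_{1/(1+s)}(\Phi)=-\log S$ is bounded in $s$. It is also continuous, so the maxima exist.

Given $\delta\in(0,1)$, enclose the output set in a polytope of trace-one Hermitian matrices whose vertices $W_x$ lie within operator norm $\delta\lambda$ of outputs $\rho_x$. Then $W_x\succeq(1-\delta)\rho_x$, so $W$ is a finite c-q channel. By operator monotonicity of $t^\alpha$, its value $S$ is at least $1-\delta$ times that of $\Phi$, at every order.

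The output of a separable codeword is a mixture of product outputs of $W$. Randomized encoding does not reduce the least average error. So \eqref{eq:cq}, applied to $W$, gives
\[
E^{(1)}(R)\le\max_{s\ge0}e_1(s,R)-\log(1-\delta).
\]
Let $\delta\to0$.
\end{proof}

The \emph{critical rate} $R_{\rm cr}(\Phi)$ is the infimum of the rates at which $e_1(\cdot,R)$ has a maximizer in $[0,1)$. Maximizers are nonincreasing in $R$, so there is such a maximizer at every larger rate.

\begin{theorem}[Entangled codewords improve reliability]
\label{thm:exponent}
Let $\cN$ be a channel covered by Theorem~\ref{thm:generic} or Theorem~\ref{thm:qubit}, and let $\Phi=\cN_q$ with $q\in[0,1)$.
\begin{enumerate}
\item If $R_{\rm cr}(\Phi)<R<\chi(\Phi)$, then $E(R)>E^{(1)}(R)$.
\item Suppose that $q>0$ and $\cN$ is entanglement breaking. If $C_{2/3}(\Phi)<R<\chi(\Phi)$, then $E(R)>E^{(\ell)}(R)$ for every $\ell\ge1$.
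\end{enumerate}
Both intervals are nonempty. For the channels of Theorem~\ref{thm:generic}, already $E^{(2)}(R)>E^{(1)}(R)$ in 1), and $E^{(2\ell)}(R)>E^{(\ell)}(R)$ in 2).
\end{theorem}

\begin{proof}
Set $\ell=1$ in case 1). We first show that $e_\ell(\cdot,R)$ has a maximizer $s\in(0,1)$. Since $R<\chi(\Phi)$, the maximum is positive, which excludes $s=0$. In case 1), we have $s<1$ by the definition of $R_{\rm cr}$. In case 2), $\Phi$ is entanglement breaking, and Theorem~\ref{thm:eb} gives
\[
\tfrac1\ell\,C_{1/2}(\Phi^{\otimes\ell})\le C_{2/3}(\Phi)<R .
\]
So $e_\ell(s,R)<0$ for all $s\ge1$.

By Lemma~\ref{lem:block}, $E^{(\ell)}(R)=e_\ell(s,R)$. The order $1/(1+s)$ lies in $(1/2,1)$. Theorems~\ref{thm:generic} and~\ref{thm:qubit} in case 1), and Corollary~\ref{cor:never} in case 2), provide $\ell'$ with $e_{\ell'}(s,R)>e_\ell(s,R)$. For the channels of Theorem~\ref{thm:generic} we may take $\ell'=2\ell$. Then
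\[
E(R)\ge E^{(\ell')}(R)\ge e_{\ell'}(s,R)>E^{(\ell)}(R).
\]
It remains to check that the intervals are nonempty. For $R>C_{1/2}(\Phi)$ no maximizer has $s\ge1$, so $R_{\rm cr}\le C_{1/2}\le C_{2/3}$. Let $\rho_{UB}$ be the c-q state of an optimal ensemble at order $2/3$. By H\"older's inequality, $C_{2/3}(\Phi)$ is at most the Petz divergence of order $2/3$ of $\rho_{UB}$ from $\rho_U\otimes\rho_B$. These states are distinct and have full rank, so their divergence increases strictly with the order. At order one it is at most $\chi(\Phi)$. Hence $C_{2/3}(\Phi)<\chi(\Phi)$.
\end{proof}

\section{Conclusion}
The single-letter Petz--R\'enyi capacity describes separable codes at high rates. For almost every channel with $a\ge d\ge2$, entangled codewords do strictly better at those rates. This includes almost every entanglement-breaking channel of those dimensions, although entanglement cannot raise the capacity of such a channel. With an added erasure, no fixed number of copies attains the regularized Petz--R\'enyi capacity at the orders covered by Theorems~\ref{thm:generic} and~\ref{thm:qubit}.

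We have not proved genericity for $a<d$, or for qubit channels at $\alpha=1/2$. We also do not know whether the erasure can be removed from Corollary~\ref{cor:never}. Our proofs give strict inequalities without a uniform lower bound on the gain, and they do not determine $E(R)$ itself.

\end{document}
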